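# Exact distribution-free testing with the power of MMRM under missing-not-at-random dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Maruo et al. (2026) showed that the mixed model for repeated measures (MMRM) estimates a zero treatment effect consistently under the global null hypothesis when monotone dropout satisfies a proportional observation condition. This condition permits missing-not-at-random (MNAR) dropout and unequal dropout rates. We ask whether it also permits an exact test, and at what cost in power. Ordinary permutation tests fail in this setting. We construct nested permutation tests, one for each visit, whose normal scores are exactly independent and standard normal for every sample size, outcome distribution and proportional mechanism. A weighted sum of these scores is asymptotically equivalent to the MMRM Wald statistic, so exactness costs no local power. A nonrandomized version keeps its finite-sample level and agrees with MMRM with probability tending to one under every regular distribution, null or not. Exactness extends to intermittent missingness generated by a common outcome-dependent process together with group-specific independent dropout.

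## 1. Introduction

Patients who leave a longitudinal trial often do so because of outcomes that are never recorded, and they may leave one treatment group faster than the other. The usual justification of MMRM assumes that data are missing at random (MAR) and does not cover this situation. Maruo et al. (2026) observed that testing requires less than estimation. They assumed that the observation probabilities of the groups, given all outcomes, have a constant ratio at each visit. For monotone missingness, they proved that the MMRM treatment contrast then converges to zero under the global null hypothesis. Their evidence on test size came from simulation.

With complete data, the global null hypothesis has an exact permutation test. Heng, Zhang and Feng (2023) preserved exactness under MNAR missingness when treatment affects missingness only through the outcomes, which here corresponds to ratios equal to one. Chang and Yu (2026) allowed differential attrition for a single outcome by using worst-case p-values. Studentized permutation tests are asymptotically valid in many problems without exchangeability, but they are then no longer exact (Chung and Romano, 2013).

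In this study, we ask whether unknown and unequal ratios still admit an exact test, and whether such a test can be as powerful as MMRM. The difficulty is that treatment labels are not exchangeable given the observed data. They are exchangeable among the subjects remaining at a visit, provided that later data are ignored. This gives one exact test per visit, but the tests are dependent in an unknown way. A Bonferroni correction, or a division of the subjects among the visits, would lose efficiency.

We answer both questions affirmatively. At each visit we permute labels subject to leaving the *rounded* statistics of the earlier visits unchanged. This makes the tests exactly independent while changing each of them negligibly in large samples.

Several ingredients are known. Nested conditioning as a source of independent tests is due to Rosenbaum (2017) and Zhang and Zhao (2022, Proposition 2), who work with a known assignment distribution. Permutation of residuals follows Rosenbaum (2002), conditioning on a coarsened imbalance appears in Hennessy et al. (2016), and the combination rule is the inverse normal method (Lehmacher and Wassmer, 1999). The aim of joining finite-sample validity to asymptotic efficiency is that of Romano and Wolf (2000). Our contribution is to achieve both under unknown proportional MNAR mechanisms, with an exactly known null distribution.

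## 2. Exactness under a proportional observation condition

### 2.1 General setting and testing procedure

Consider $n$ independent copies of $(G,X,Y,R)$. Here $G\in\{0,1\}$ is the treatment indicator, $X\in\mathbb R^d$ contains any baseline covariates, and $Y=(Y_1,\ldots,Y_T)^\top$. Missingness is monotone for now: $Y_t$ is observed if and only if $R\ge t$.

The global null hypothesis $H_0$ states that $(X,Y)$ is independent of $G$. The proportional observation condition, with $X$ included among the conditioning variables, is

$$
\Pr(R\ge t\mid X,Y,G=1)=c_t\Pr(R\ge t\mid X,Y,G=0),\qquad t=1,\ldots,T,
\tag{1}
$$

for unknown constants $c_t>0$. As in Maruo et al. (2026, Appendix A), Bayes' formula shows that $H_0$ and (1) imply

$$
(X,Y_1,\ldots,Y_t)\ \text{is independent of}\ G\ \text{given}\ R\ge t,\qquad t=1,\ldots,T.
\tag{2}
$$

Let $\mathcal N$ be the class of all distributions satisfying (2). We call a distribution *regular* if both groups contain completers with positive probability, $\mathrm E\|(X,Y)\|^3<\infty$, and $\mathrm{Cov}\{(X,Y)\mid R=T\}$ is nonsingular.

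**The MMRM statistic.** The working model is $Y\mid X,G\sim N(a+AX+\Delta G,\Sigma)$ with unstructured $\Sigma$, fitted by maximum likelihood or restricted maximum likelihood. Let $Z^{\rm M}$ be the model-based Wald statistic for $\Delta_\tau$ at a target visit $\tau$. Let $\chi^2_{\rm M}$ be the Wald statistic for $\Delta=0$.

Write $O_t=\{i:R_i\ge t\}$ and $V_t=(1,X,Y_1,\ldots,Y_{t-1})$. Regress $Y_t$ on $(V_t,G)$ within $O_t$. Let $\hat\theta_t$ be the coefficient of $G$ and $\hat\sigma_t^2$ the residual variance. Collect the coefficients of the earlier outcomes in a strictly lower triangular matrix $\hat B$, and put $\hat L=(I-\hat B)^{-1}$. Let $Q_t$ be the residual sum of squares of $G$ on $(1,X)$ within $O_t$. Then (see Appendix A.3)

$$
Z^{\rm M}=\sum_t\hat w_tM_t,\qquad
\chi^2_{\rm M}=\sum_tM_t^2,\qquad
M_t=\frac{\hat\theta_t\sqrt{Q_t}}{\hat\sigma_t},\qquad
\hat w_t\propto\frac{\hat L_{\tau t}\hat\sigma_t}{\sqrt{Q_t}},
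\tag{3}
$$

where $\|\hat w\|=1$.

**The exact statistics.** Fix a rounding width $\varepsilon>0$, and write $\mathbf G$ for the observed label vector. For $t=1,\ldots,T$, proceed as follows.

1. Let $e_{it}$ be the residuals of $Y_t$ on $V_t$ within $O_t$, with the groups pooled. Let $p_t$ be the observed treated fraction in $O_t$. For a label vector $g$, define
$$
S_t(g)=\frac{\sum_{i\in O_t}g_ie_{it}}{\{p_t(1-p_t)\sum_{i\in O_t}e_{it}^2\}^{1/2}},\qquad
W_t(g)=\lfloor S_t(g)/\varepsilon\rfloor .
$$
Set $S_t=0$ if $O_t$ is empty or the denominator vanishes.

2. Let $\Gamma_t$ be the set of vectors obtained from $\mathbf G$ by permuting labels within $O_t$. Define
$$
\Lambda_t=\{g\in\Gamma_t:\ W_s(g)=W_s(\mathbf G)\text{ for all }s<t\}.
$$

3. Let $U_t^-$ and $U_t^+$ be the fractions of $g\in\Lambda_t$ with $W_t(g)<W_t(\mathbf G)$ and $W_t(g)\le W_t(\mathbf G)$, respectively. With independent uniform variables $\xi_t$ on $(0,1)$, put
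$$
U_t=U_t^-+\xi_t(U_t^+-U_t^-),\qquad Z_t=\Phi^{-1}(U_t).
$$

The omnibus statistic is $\chi^2_{\rm E}=\sum_tZ_t^2$, computed from all subjects.

For the target visit, compute the weights in (3) from the first $m$ subjects and call them $\tilde w$. If that fit does not exist, use a fixed unit vector. Apply steps 1–3 to the other $n-m$ subjects and set $Z^{\rm E}=\sum_t\tilde w_tZ_t$. Finally, let $Z^{\rm E}_*$ be the infimum of $Z^{\rm E}$ over all values of the $\xi_t$. This last statistic involves no auxiliary randomization.

### 2.2 Main results for monotone missingness

**Theorem 1.** *Under every distribution in $\mathcal N$, for every sample size and every $\varepsilon>0$, the variables $Z_1,\ldots,Z_T$ are independent and standard normal. Consequently,*

$$
\chi^2_{\rm E}\sim\chi^2_T,\qquad Z^{\rm E}\sim N(0,1),\qquad \Pr(Z^{\rm E}_*>z_\alpha)\le\alpha,
$$

*where $z_\alpha$ is the upper $\alpha$ quantile of $N(0,1)$. These statements also hold conditionally on $\mathbf G$.*

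No moment condition, density or knowledge of the $c_t$ is required. The last assertion covers fixed group sizes and unstratified permuted blocks.

**Theorem 2.** *Let $P\in\mathcal N$ be regular, and suppose that*

$$
\varepsilon\to0,\qquad n\varepsilon^{6(T-1)}\to\infty,\qquad m\to\infty,\qquad m/n\to0.
\tag{4}
$$

*Then*

$$
Z^{\rm E}-Z^{\rm M}\xrightarrow{p}0,\qquad
Z^{\rm E}_*-Z^{\rm M}\xrightarrow{p}0,\qquad
\chi^2_{\rm E}-\chi^2_{\rm M}\xrightarrow{p}0,
$$

*under $P$ and under every sequence of alternatives contiguous to $P^n$.*

Thus the exact tests have the same local power as MMRM, whether or not its working model is correct. For example, the theorem covers shifts $\delta/\sqrt n$ of normal outcomes under any fixed proportional MNAR mechanism.

Theorem 2 does not address fixed alternatives, or MAR mechanisms that violate (1), where an investigator may wish to retain the behavior of MMRM. A screening step achieves this. The device is similar to the power enhancement of Fan, Liao and Yao (2015).

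Let $D_t$ be the distance in $L^2\{N(0,I)\}$ between the two groups' empirical characteristic functions of $(X,Y_1,\ldots,Y_t)$ within $O_t$. Let $n_{t0}$ and $n_{t1}$ be the group sizes in $O_t$, and let $\alpha_n=\alpha/(n+1)$. Define $\mathcal A$ as the event that, for some $t$ with $n_{t0}n_{t1}>0$,

$$
D_t>(n_{t0}^{-1}+n_{t1}^{-1})^{1/2}\bigl\{1+\sqrt{2\log(T/\alpha_n)}\bigr\}.
$$

Let $\phi^{\rm M}=1(Z^{\rm M}>z_\alpha)$, taken as zero if the fit does not exist. Define $\phi=\phi^{\rm M}$ on $\mathcal A$, and $\phi=1(Z^{\rm E}_*>z_{\alpha-\alpha_n})$ otherwise.

**Theorem 3.** *For every $n$, the nonrandomized test $\phi$ satisfies $\sup_{P\in\mathcal N}\mathrm E_P\,\phi\le\alpha$. Under (4),*

$$
\Pr(\phi\ne\phi^{\rm M})\to0
$$

*under every regular distribution $P$, whether or not $P\in\mathcal N$, and under every sequence contiguous to $P^n$.*

The proofs are given in Appendix A.

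### 2.3 Intuition and examples

Permuting labels at visit $t$ changes the earlier statistics, which is why separate permutation tests are dependent. Holding those statistics exactly fixed would remove the dependence, but with continuous outcomes it would typically leave only the observed assignment. Rounding leaves a fraction of the assignments of order $\varepsilon^{t-1}$. Within $O_t$, the residual $e_{it}$ is orthogonal to all earlier residuals, so the restriction barely affects the distribution of $S_t$.

The weights come from separate subjects because, when retention differs between groups, even blinded data carry information about the labels. The first $m$ subjects need not be wasted. If $Z'$ is their own exact statistic with prespecified weights, then $\sqrt{m/n}\,Z'+\sqrt{1-m/n}\,Z^{\rm E}$ is also exactly standard normal.

The following examples show that the two obvious permutation tests fail. In both, $T=\tau=2$, there are no covariates, $\Pr(G=1)=1/2$, $Y_1$ is always observed, and $H_0$ and (1) hold.

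**Example 1: Permuting whole records.** Let $Y_1\sim N(0,1)$, and let $Y_2$ be an independent indicator with probability proportional to $1/n$. All controls complete the trial, and treated subjects complete it independently with probability $c<1$. The treated fraction among completers tends to $\pi=c/(1+c)$.

The number $N$ of completers with $Y_2=1$ is asymptotically Poisson, with mean $\lambda$, say. Let $N_1$ of them be treated. On $\{N\ge1\}$, formula (3) has $\hat L_{21}=O_p(n^{-1})$ and $\hat\sigma_2^2=\{1+o_p(1)\}N/|O_2|$. Hence

$$
Z^{\rm M}=\frac{N_1-\pi N}{\sqrt{N\pi(1-\pi)}}+o_p(1).
$$

After whole records are permuted, the same formula holds with $\pi=1/2$, so the permuted statistic is at most $\sqrt N+o_p(1)$. On $\{N_1=N\ge1\}$, the observed statistic is $\sqrt{N/c}+o_p(1)$, and the permutation p-value therefore tends to zero.

This event has limiting probability $e^{-\lambda}(e^{\pi\lambda}-1)$. For $c=0.8$ and $\lambda=\log4$, the studentized permutation test has limiting rejection probability above $0.21$ at every nominal level. For $c=1/4$ and $\lambda=1$, the MMRM test itself has limiting rejection probability above $0.08$ at one-sided level $0.025$.

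**Example 2: Permuting within dropout patterns.** Let $Y$ be standard bivariate normal with correlation $\rho>0$, and let the completion probability be $c^G\Phi(Y_1)$ with $c<1$. Write $q_g$ for the completion rate in group $g$, $\bar q=(q_0+q_1)/2$, and $\mu=\mathrm E(Y_1\mid R=2)>0$. The pooled dropouts have first-visit mean $-\bar q\mu/(1-\bar q)$.

Permute labels separately among completers and among dropouts. The permuted estimates satisfy

$$
\hat\theta_1\xrightarrow{p}\frac{\mu(q_1-q_0)}{1-\bar q}<0,\qquad
\hat\theta_2\xrightarrow{p}0,\qquad
\hat L_{21}\xrightarrow{p}\rho .
$$

The permuted $Z^{\rm M}$ tends to $-\infty$, whereas the observed one is bounded in probability. This test declares a benefit with probability tending to one.

## 3. Intermittent missingness and computation

### 3.1 Intermittent missingness

The procedure can also use outcomes recorded after a missed visit. For a nonempty set $v$ of visits, called a *cell*, let $O_v$ contain the subjects whose first $|v|$ observed visits are exactly $v$.

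Fix a collection $\mathcal C$ of $J$ cells that contains the nonempty initial segments of each of its members. Order it by increasing size, with ties broken in a fixed way, and write $u\prec v$ for this order. The monotone procedure corresponds to the cells $\{1,\ldots,t\}$.

Apply steps 1–3 to the cells in order, with three changes:

- The residual $e_{iv}$ comes from regressing the last outcome in $v$ on $V_v$ within $O_v$, where $V_v$ consists of $1$, $X$ and the earlier outcomes in $v$.
- For $|v|=k$, the set $\Gamma_k$ permutes labels separately within every $O_u$ with $u\in\mathcal C$ and $|u|=k$.
- The reference set is $\Lambda_v=\{g\in\Gamma_k:W_u(g)=W_u(\mathbf G)\text{ for all }u\prec v\}$.

The counterpart of (2) is

$$
(X,Y_v)\ \text{is independent of}\ G\ \text{given membership of}\ O_v,\qquad v\in\mathcal C.
\tag{5}
$$

Suppose that an arbitrary outcome-dependent missingness process is common to the groups, and that each group also has its own independent dropout time. The probability of belonging to $O_v$ is then a common function of $(X,Y)$ multiplied by the group's probability of not having dropped out by the last visit in $v$. Hence (5) holds under $H_0$. This includes all 120 synthetic scenarios of Maruo et al. (2026).

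**Theorem 4.**

*(a) Under (5), for every $n$ and $\varepsilon$, the variables $Z_v$, $v\in\mathcal C$, are independent and standard normal.*

*(b) Suppose that the normal MMRM model holds with $\Delta=0$, that $X$ is independent of $G$, and that the observation pattern is independent of $(G,X,Y)$. Suppose also that the distribution is regular and that $\mathcal C$ consists of all cells of positive probability. If $\varepsilon\to0$ and $n\varepsilon^{6(J-1)}\to\infty$, then $\sum_vw_vZ_v-Z^{\rm M}\xrightarrow{p}0$ for the unit vector $w$ in (7), also under contiguous alternatives.*

As before, $w$ may be estimated from the first $m$ subjects.

### 3.2 Computation

Enumeration of $\Lambda_v$ is unnecessary. Draw uniformly from $\Gamma_k$ and retain the first $K$ draws that fall in $\Lambda_v$. If $K_<$ of them have a smaller value of $W_v$ than the observed one and $K_=$ have the same value, use

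$$
U_v^-=\frac{K_<}{K+1},\qquad U_v^+=\frac{K_<+K_=+1}{K+1}.
$$

The finite-sample statements remain true for every $K$, and the asymptotic statements remain true if $K\to\infty$. Given the data, the expected number of proposals per retained draw is $O_p(\varepsilon^{-(J-1)})$ under the conditions of Proposition 6.

The rounding need not be fine. For fixed $\varepsilon$, the proof of Proposition 6 shows that $S_v(\mathbf G)$ and $Z_v$ converge to standard normal variables that lie in the same grid interval and are independent given that interval. Their correlation is approximately $1-\varepsilon^2/12$, or about $0.98$ for $\varepsilon=0.5$.

## 4. Discussion

The proportional observation condition yields more than convergence of an estimator. It yields a statistic with a known null distribution at every sample size, although the outcome distribution, the outcome dependence of dropout and the retention ratios are all unknown. Under monotone missingness, this guarantee is obtained without changing the large-sample decisions of MMRM.

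The results have several limitations. First, the finite-sample guarantee concerns (2) or (5). It does not cover pointwise null hypotheses or general MAR dropout. The latter leads to conditional independence given continuous variables, which is intrinsically hard to test (Shah and Peters, 2020). In these settings $\phi$ only inherits the asymptotic behavior of MMRM, including any failures.

Second, the power statements are asymptotic and pointwise in the underlying distribution. We have not run simulations, and the cost of rounding and of estimating the weights in small trials remains to be measured. Computing time grows geometrically with the number of cells.

Third, we considered two groups, unstratified randomization and the model-based Wald statistic. The Kenward–Roger adjustment was not analyzed separately. With intermittent missingness, exactness holds throughout (5), but equivalence to MMRM is established only under the conditions of Theorem 4(b).

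In conclusion, proportional MNAR dropout permits exact, distribution-free testing of the global null hypothesis with the local power of MMRM.

## Appendix A. Proofs

We use the cell notation of Section 3.1, which includes the monotone case with $J=T$. All cells below belong to $\mathcal C$.

### A.1 Proof of Theorems 1 and 4(a)

Let $\mathcal H_k$ be the $\sigma$-field generated by the following:

1. all $X_i$ and, for each cell $u$ with $|u|\le k$, the set $O_u$ and the outcomes $(Y_{iu})_{i\in O_u}$;
2. the labels of the subjects who belong to no cell of size $k$;
3. the number of treated subjects in each cell of size $k$.

Cells of equal size contain disjoint sets of subjects, and each $O_v$ is contained in $O_u$ for every initial segment $u$ of $v$. Items 2 and 3 therefore determine the corresponding items for smaller $k$. Thus $\mathcal H_k$ increases with $k$. The set $\Gamma_k$ and the functions $W_u(\cdot)$ for $|u|\le k$ are $\mathcal H_k$-measurable.

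Items 1 and 2 are determined subject by subject, so the subjects remain independent given them. For a subject in $O_v$ with $|v|=k$, they reveal only membership of $O_v$ and $(X_i,Y_{iv})$. By (5), that subject's label is conditionally Bernoulli with probability $\pi_v=\Pr(G_i=1\mid i\in O_v)$. Conditioning further on item 3 shows that

$$
\mathbf G\ \text{is uniform on}\ \Gamma_k\ \text{given}\ \mathcal H_k.
\tag{6}
$$

For $|v|=k$, let $\mathcal F_v$ be generated by $\mathcal H_k$ together with $W_u(\mathbf G)$ and the auxiliary random numbers of all stages $u\prec v$. By (6), $\mathbf G$ is uniform on $\Lambda_v$ given $\mathcal F_v$. Hence $U_v$ is the randomized probability integral transform of $W_v(\mathbf G)$, and it is uniform given $\mathcal F_v$.

In the Monte Carlo version, $\mathbf G$ and the $K$ draws are conditionally independent and uniform on $\Lambda_v$. The randomized rank $U_v$ is again uniform.

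For $u\prec v$, the variable $U_u$ depends only on $\Lambda_u$, the function $W_u(\cdot)$, the value $W_u(\mathbf G)$ and the auxiliary random numbers of stage $u$. All of these are $\mathcal F_v$-measurable. The $U_v$ are therefore independent and uniform.

The total number of treated subjects is $\mathcal H_1$-measurable, so the conclusion holds given this total. The joint distribution of the $U_v$ is unaffected by reordering the subjects, so it also holds given $\mathbf G$. Finally, $\tilde w$ is a unit vector depending only on other subjects, and $Z^{\rm E}_*\le Z^{\rm E}$. ∎

### A.2 Approximation of the conditional permutation distributions

We use the following theorem of Bentkus (2005). If $\eta_i$ are independent centered vectors in $\mathbb R^q$ with $\sum_i\mathrm{Cov}(\eta_i)=I$, then for every convex set $C$,

$$
\Bigl|\Pr\Bigl(\sum_i\eta_i\in C\Bigr)-\gamma(C)\Bigr|\le c\,q^{1/4}\sum_i\mathrm E\|\eta_i\|^3 .
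$$

Here $\gamma$ is the standard normal measure and $c$ is an absolute constant.

**Lemma 5.** *Draw independent simple random samples, with sampling fractions $p_h\in(0,1)$, from strata of sizes $N_h$. Suppose that vectors $a_i\in\mathbb R^q$ sum to zero in each stratum and satisfy*

$$
\sum_hp_h(1-p_h)\sum_{i\in h}a_ia_i^\top=I.
$$

*Let $F$ be their sum over the sampled units, and put $\nu=\min_hN_hp_h(1-p_h)$. If $C$ is an intersection of at most $\ell$ half-spaces, then*

$$
|\Pr(F\in C)-\gamma(C)|\le c_{q,\ell}\Bigl(\sum_i\|a_i\|^3+\nu^{-1/6}\Bigr).
$$

*Proof.* We use the coupling of Hájek (1960). Order each stratum at random. Form $F$ from its first $N_hp_h$ units, and form $F'$ from its first $N_h'$ units, where the $N_h'\sim\mathrm{Bin}(N_h,p_h)$ are independent. Then $F'=\sum_i(I_i-p_{h(i)})a_i$ for independent Bernoulli variables $I_i$, so Bentkus' theorem applies to $F'$.

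The sum over a simple random sample of size $j$ from stratum $h$ has mean zero and second moment at most $(j/N_h)\sum_{i\in h}\|a_i\|^2$. Therefore

$$
\mathrm E\|F-F'\|^2\le\sum_h\frac{\{N_hp_h(1-p_h)\}^{1/2}}{N_h}\sum_{i\in h}\|a_i\|^2\le q\nu^{-1/2}.
$$

It follows that $\Pr(\|F-F'\|>\nu^{-1/6})\le q\nu^{-1/6}$. Moving every face of $C$ inward or outward by $\nu^{-1/6}$ gives a convex set whose normal measure differs from $\gamma(C)$ by at most $\ell\nu^{-1/6}$. Applying Bentkus' theorem to these two sets proves the lemma. ∎

Let $r_{iv}$ be the population least-squares residual corresponding to $e_{iv}$, and let $\sigma_v^2$ be its variance within the cell. Put

$$
\kappa_v=\Pr(i\in O_v)\,\pi_v(1-\pi_v),\qquad
\zeta_v=\frac{1}{\sigma_v\sqrt{n\kappa_v}}\sum_{i\in O_v}(G_i-\pi_v)r_{iv}.
$$

Under (5), $\zeta_v$ is a normalized sum of independent, identically distributed terms, with mean zero and variance one.

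**Proposition 6.** *Assume (5), finite third moments, and that every cell has $\kappa_v>0$ and a nonsingular covariance matrix of $(X,Y_v)$. If $\varepsilon\to0$ and $n\varepsilon^{6(J-1)}\to\infty$, then $S_v(\mathbf G)$, $\Phi^{-1}(U_v^-)$ and $\Phi^{-1}(U_v^+)$ all equal $\zeta_v+o_p(1)$.*

*Proof.* Let $\hat b$ and $b$ be the sample and population regression coefficients in cell $v$. The sample residuals sum to zero, so

$$
\sum_{i\in O_v}G_ie_{iv}=\sum_{i\in O_v}(G_i-\pi_v)r_{iv}-(\hat b-b)^\top\sum_{i\in O_v}(G_i-\pi_v)V_{iv}.
$$

The last sum is $O_p(\sqrt n)$ by (5), and $\hat b-b=o_p(1)$. The squared denominator of $S_v$, divided by $n$, converges to $\kappa_v\sigma_v^2$. Hence $S_v(\mathbf G)=\zeta_v+o_p(1)$.

Now let $k=|v|$. Within each cell $u$ of size $k$, center the columns $X,Y_u$ and orthogonalize them in that order, taking the outcomes chronologically. Scale each column to have sum of squares $\{p_u(1-p_u)\}^{-1}$. Assign separate coordinates to different cells, and let $a_i$ be the resulting row for subject $i$.

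With probability tending to one, these vectors are well defined and satisfy the conditions of Lemma 5. Moreover, $\sum_i\|a_i\|^3=O_p(n^{-1/2})$ and $\nu^{-1}=O_p(n^{-1})$. The error bound in the lemma, with $\ell=2J$, is therefore some $\rho_n=O_p(n^{-1/6})$.

One coordinate of $F(g)=\sum_ig_ia_i$ is $S_v(g)$. We claim that on $\Gamma_k$, each $S_u(g)$ with $u\prec v$ is an affine function of the *other* coordinates. If $|u|=k$, it is itself another coordinate. If $|u|<k$, every cell of size $k$ is either disjoint from $O_u$ or contained in it. On a cell contained in $O_u$, the residual $e_{iu}$ is affine in $X_i$ and the outcomes preceding that cell's last visit. The treated counts in these cells, and all labels outside them, are fixed on $\Gamma_k$. This proves the claim.

Let $P^*$ be the uniform distribution on $\Gamma_k$, and put $\beta(g)=(W_u(g))_{u\prec v}$. For any value $j$, the event $\{\beta(g)=j\}$ is an intersection of at most $2(J-1)$ half-spaces that do not involve the coordinate $S_v$. Let $\gamma_j$ be its normal measure. Lemma 5 gives, for all $j$ and $x$,

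$$
|P^*(\beta=j,\,S_v<x)-\gamma_j\Phi(x)|\le\rho_n,\qquad |P^*(\beta=j)-\gamma_j|\le\rho_n .
$$

Taking $j=\beta(\mathbf G)$ yields

$$
\sup_x|P^*(S_v<x\mid\Lambda_v)-\Phi(x)|\le\frac{2\rho_n}{P^*(\Lambda_v)}.
$$

It remains to bound the denominator. At most $(2H/\varepsilon+2)^{J-1}$ values of $\beta$ are compatible with $\max_{u\prec v}|S_u|\le H$. By (6), $P^*$ is the conditional distribution of $\mathbf G$. Thus, for every $\eta>0$,

$$
\Pr\Bigl\{P^*(\Lambda_v)\le\eta,\ \max_{u\prec v}|S_u(\mathbf G)|\le H\Bigr\}\le\eta\,(2H/\varepsilon+2)^{J-1}.
$$

Since each $S_u(\mathbf G)$ is $O_p(1)$, we obtain $1/P^*(\Lambda_v)=O_p(\varepsilon^{-(J-1)})$. The supremum above is therefore $O_p(n^{-1/6}\varepsilon^{-(J-1)})=o_p(1)$.

Finally, $U_v^-$ and $U_v^+$ are the values of $P^*(S_v<x\mid\Lambda_v)$ at $x=\varepsilon W_v(\mathbf G)$ and $x=\varepsilon W_v(\mathbf G)+\varepsilon$. Both points are within $\varepsilon$ of $S_v(\mathbf G)$. Hence $U_v^\pm=\Phi(\zeta_v)+o_p(1)$. Monte Carlo sampling adds an error $O_p(K^{-1/2})$. Because $\zeta_v=O_p(1)$, applying $\Phi^{-1}$ completes the proof. ∎

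### A.3 Proof of Theorems 2 and 4(b)

We first verify (3), using the factorization of Anderson (1957); see also Tang (2017). Write

$$
(I-B)\Sigma(I-B)^\top=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_T^2),
$$

with $B$ strictly lower triangular. The monotone likelihood is the product of the regression likelihoods of $Y_t$ on $(V_t,G)$ within $O_t$. These have unrestricted parameters, and the coefficients of $G$ form the vector $\theta=(I-B)\Delta$.

For fixed $B$, multiplying the fixed effects by $I-B$ has unit Jacobian, so the restricted likelihood factorizes as well. Both methods give the least-squares coefficients. The divisor of $\hat\sigma_t^2$ is $|O_t|$ for maximum likelihood and $|O_t|-d-2$ for restricted maximum likelihood. Thus $\hat\Delta=\hat L\hat\theta$, with model-based covariance $\hat L\,\mathrm{diag}(\hat\sigma_t^2/Q_t)\hat L^\top$. This gives (3).

Regularity implies the conditions of Proposition 6, since every $O_t$ contains the completers. Let $\tilde Q_t$ be the residual sum of squares of $G$ on $V_t$ within $O_t$. Partial regression gives

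$$
\hat\theta_t=\tilde Q_t^{-1}\sum_{i\in O_t}G_ie_{it}.
$$

By (2), both $Q_t/n$ and $\tilde Q_t/n$ converge to $\kappa_t$. Also $\hat\sigma_t^2$ converges to the population residual variance, and $\hat B$ converges. Hence $M_t=\zeta_t+o_p(1)$. The weights $\hat w$ converge to a unit vector $w$; the normalization is nondegenerate because $\hat L_{\tau\tau}=1$. Since $m\to\infty$, the weights $\tilde w$ have the same limit.

As $m/n\to0$, the versions of $\zeta_t$ based on all $n$ subjects and on the last $n-m$ subjects differ by $o(1)$ in $L^2$. Proposition 6 now shows that $Z^{\rm M}$, $Z^{\rm E}$ and $Z^{\rm E}_*$ all equal $w^\top\zeta+o_p(1)$. Likewise, $\chi^2_{\rm M}$ and $\chi^2_{\rm E}$ both equal $\|\zeta\|^2+o_p(1)$. Convergence in probability to zero is preserved under contiguity. This proves Theorem 2.

For Theorem 4(b), write $\pi=\Pr(G=1)$ and $\epsilon_i=Y_i-a-AX_i$. Let $C_i$ be the inverse of the submatrix of $\Sigma$ for subject $i$'s observed visits, padded with zeros. Standard theory for the correctly specified normal model gives

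$$
\sqrt n\,\hat\Delta=\mathcal I^{-1}n^{-1/2}\sum_i(G_i-\pi)C_i\epsilon_i+o_p(1),\qquad
\mathcal I=\pi(1-\pi)\,\mathrm E\,C_i,
$$

and $n$ times the model-based covariance converges to $\mathcal I^{-1}$.

Let $f_v\in\mathbb R^T$ have entry one at the last visit in $v$, minus the population regression coefficients at the earlier visits in $v$, and zero elsewhere. Then $f_v^\top\epsilon_i=r_{iv}$. Successive block inversion, as in the proof of Lemma 3 of Maruo et al. (2026), gives

$$
C_i=\sum_{v:\,i\in O_v}\frac{f_vf_v^\top}{\sigma_v^2},\qquad
\mathcal I=\sum_v\frac{\kappa_vf_vf_v^\top}{\sigma_v^2}.
$$

Consequently $Z^{\rm M}=\sum_vw_v\zeta_v+o_p(1)$, where

$$
w_v=\frac{\sqrt{\kappa_v}\,(\mathcal I^{-1}f_v)_\tau}{\sigma_v\sqrt{(\mathcal I^{-1})_{\tau\tau}}},\qquad \sum_vw_v^2=1.
\tag{7}
$$

Proposition 6 and contiguity complete the proof. ∎

### A.4 Proof of Theorem 3

Let $P\in\mathcal N$. We bound $\Pr(\mathcal A)$ by the argument of Gretton et al. (2012). Fix $t$, and condition on $O_t$ and the labels of its members. By (2), the two samples defining $D_t$ are independent and come from one distribution. With $h=n_{t0}^{-1}+n_{t1}^{-1}$, we have $\mathrm ED_t^2\le h$.

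Changing one observation in group $g$ changes $D_t$ by at most $2/n_{tg}$. The bounded differences inequality gives

$$
\Pr(D_t>\sqrt h+x)\le\exp\{-x^2/(2h)\}.
$$

Taking $x^2=2h\log(T/\alpha_n)$ and summing over $t$ yields $\Pr(\mathcal A)\le\alpha_n$. By Theorem 1,

$$
\mathrm E_P\,\phi\le\Pr(\mathcal A)+\Pr(Z^{\rm E}_*>z_{\alpha-\alpha_n})\le\alpha .
$$

If $P\in\mathcal N$ is regular, then $\Pr(\mathcal A)\to0$, $z_{\alpha-\alpha_n}\to z_\alpha$ and $Z^{\rm E}_*-Z^{\rm M}\xrightarrow{p}0$. By Theorems 1 and 2, $Z^{\rm M}$ has a continuous limiting distribution. Hence $\Pr(\phi\ne\phi^{\rm M})\to0$.

If $P\notin\mathcal N$ is regular, the two conditional distributions in (2) differ for some $t$. Their characteristic functions are continuous and unequal, so $D_t$ converges to a positive constant. Its threshold is $O_p(\sqrt{\log n/n})$. Thus $\Pr(\mathcal A)\to1$, and $\phi=\phi^{\rm M}$ on $\mathcal A$.

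In both cases the conclusion extends to contiguous sequences. ∎
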